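# On the Number of Seeds Needed for Efficient Graph Matching: A Sharp Threshold for Weakly Correlated Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two correlated graphs and a few vertices, the seeds, whose correspondence is known, the seeded graph matching task is to match the other $n$ vertices. For dense graphs with small edge correlation $\rho$, earlier methods use order $\rho^{-2}\log n$ seeds or require $\rho$ to be fixed. How many seeds an efficient algorithm needs as $\rho\to0$ has remained open. In this paper, we identify a threshold $m^*$, equal to $\rho^{-2}\log(1/\rho^2)$ for $\rho\ge n^{-1/3}$ and to an explicit multiple of this for smaller $\rho$. With $(1+\varepsilon)m^*$ seeds, a cubic-time scheme matches every vertex. With $(1-\varepsilon)m^*$ seeds, we prove in the Gaussian model, for $\rho\le1/\log n$, that all low-degree polynomial estimators have asymptotically trivial error. Finally, we deduce that Gaussian graphs can be matched without seeds in time $n^{(1+\varepsilon)m^*}$.

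## 1 Introduction and Background

Aligning two networks on the same set of objects is a basic task in relational learning, with uses in de-anonymization, computer vision and the comparison of biological networks. Maximum likelihood alignment is a quadratic assignment problem, and no efficient method is known when the correlation between the networks is very small.

In practice some correspondences are often known in advance, and these seeds can make the problem tractable. The number of seeds required has been studied for more than a decade (Yartseva and Grossglauser, 2013; Lyzinski et al., 2014; Shirani et al., 2017; Mossel and Xu, 2020); see Fraiman and Nisenzon (2026) for recent references. To our knowledge, even the order of this number was unknown for dense graphs with vanishing correlation.

In this paper, we define a threshold $m^*$ (Definition 2) and two matching schemes based on shortlists (Section 2). The first needs $O(\rho^{-2}\log(2/\rho))$ seeds, a number that does not involve $n$ (Theorem 5). The second needs only $(1+\varepsilon)m^*$ (Theorem 6). We then prove that low-degree estimators fail with $(1-\varepsilon)m^*$ seeds (Theorem 8). For polynomially small $\rho$ they succeed with $(1+\varepsilon)m^*$ seeds, so their transition is located exactly (Theorem 9). Lastly, we apply the schemes to matching without seeds (Section 5) and discuss what remains open (Section 6).

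**Notation:** Limits are taken as $n\to\infty$, and $\rho$ and $m$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one. We identify a permutation $\pi$ of $[n]=\{1,\dots,n\}$ with the set of pairs $(i,\pi(i))$ and with its permutation matrix $\Pi$. We call $i$ the row and $j$ the column of a pair $(i,j)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change from line to line. Throughout,
$$\lambda=m\rho^2,\qquad L=\log(1/\rho^2).$$

### 1.1 Background

We work with the two standard models of dense correlated graphs.

**Definition 1.** Let $\rho\in(0,1)$ and let $S$ be a set of $m$ seeds, disjoint from $[n]$. Symmetric matrices $A,B$ indexed by $S\cup[n]$, with zero diagonals, form an $(n,m,\rho)$ *seeded correlated pair* if

i. $\pi$ is a uniformly random permutation of $[n]$, extended by the identity on $S$;

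ii. given $\pi$, the pairs $(A_{ii'},B_{\pi(i)\pi(i')})$, indexed by unordered pairs of distinct vertices, are i.i.d. with means $0$, variances $1$ and correlation $\rho$;

iii. their common law is bivariate normal (the *Gaussian model*), or that of two standardized Bernoulli variables with a fixed success probability (the *Erdős–Rényi model*).

In both models the entries are sub-Gaussian, with moment generating function at most $e^{\kappa^2t^2/2}$ for a constant $\kappa$. We write $a_i=(A_{is})_{s\in S}$ and $b_j=(B_{js})_{s\in S}$. A matching scheme observes $A,B,S$ and knows the parameters. It is *consistent* if it outputs $\pi$ w.h.p.

The role of seeds is computational. In the Gaussian model with no seeds, $\pi$ is w.h.p. the unique maximizer of $\sum_{i<i'}A_{ii'}B_{\tau(i)\tau(i')}$ over permutations $\tau$, once $n\rho^2\ge(4+\varepsilon)\log n$ (Ganassali, 2021; Wu et al., 2022).

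The classical use of seeds is to discard the edges between nonseeds and solve a linear assignment problem with scores $\langle a_i,b_j\rangle$ (Lyzinski et al., 2014). In the Gaussian model with $\rho\to0$, methods that use only these data need about $4\rho^{-2}\log n$ seeds to match all vertices, and $2\rho^{-2}\log n$ to match almost all (Dai et al., 2019).

Without seeds, counting trees succeeds in Erdős–Rényi graphs when $\rho^2$ exceeds Otter's constant (Mao et al., 2023). The work closest to ours is that of Ding and Li (2022, 2023). For each fixed $\rho$, they amplify a bounded number of seeds by iteration, and they obtain a polynomial-time algorithm by guessing those seeds. Their analysis does not cover $\rho\to0$, which is the subject of the next definition.

**Definition 2.** We say that $\rho$ has *exponent* $\gamma\in[0,1)$ if $\rho\to0$ and $L/\log n\to\gamma$. The *seed threshold* is then
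$$m^*=c(\gamma)\,\frac{\log(1/\rho^2)}{\rho^2},\qquad 
c(\gamma)=\begin{cases}1,&0\le\gamma\le 2/3,\\[2pt] \dfrac{2}{\gamma}\left(\sqrt{2-\gamma}-\sqrt{1-\gamma}\right)^2,&2/3\le\gamma<1.\end{cases}$$

The function $c$ is continuous and at most $2$. For lower bounds we use the low-degree framework of Schramm and Wein (2022), in which Sohn and Wein (2025) located sharp thresholds for several planted problems. We allow unrestricted computation on the edges at the seeds.

**Definition 3.** Let $Y$ collect the entries of $A$ and $B$ with an endpoint in $S$, and let $Z$ collect the other entries above the diagonal. A *degree-$D$ estimator* is an $n\times n$ matrix $F$ of polynomials of degree at most $D$ in $Z$, whose coefficients are arbitrary measurable functions of $Y$. We set
$$\mathrm{MMSE}_D=\inf_F\ \tfrac1n\,\mathbb E\|F-\Pi\|_F^2 .$$

The estimator $F=0$ has error $1$. Low-degree bounds for correlated graphs without seeds were proved by Ding et al. (2023) and Even and Ganassali (2025).

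## 2 Shortlists as Seeds

Unreliable matches can serve as seeds if there are enough of them (Kazemi et al., 2015; Lubars and Srikant, 2018; Yu et al., 2021). We quantify this as follows.

**Definition 4.** A *candidate matrix* on a vertex set $U'$ is a matrix $X\in\{0,1\}^{U'\times U'}$. Its number of *hits* is $H(X)=|\{i\in U':\pi(i)\in U',\ X_{i\pi(i)}=1\}|$, and its *strength* is
$$\operatorname{str}(X)=\rho^2H(X)^2/\|X\|_F^2.$$
For $u,v\notin U'$, put $\alpha_u=(A_{ui})_{i\in U'}$ and $\beta_v=(B_{vj})_{j\in U'}$, and define the score
$$s_X(u,v)=\frac{\alpha_u^\top X\beta_v}{\|X\beta_v\|}.$$
In both formulas we set $0/0=0$.

The identity matrix on the seeds has strength $\lambda$. Roughly, scores from a matrix of strength $\lambda$ separate true pairs from false ones by $\sqrt\lambda$ standard deviations. Keeping the pairs that score above $2\sqrt\lambda$ leaves $ne^{-\lambda/2}$ true pairs and $n^2e^{-2\lambda}$ false ones. If the false pairs are the majority, the new strength is $\rho^2e^\lambda$, which is large once $\lambda$ passes $L$. The exponential recursion resembles that of Deshpande and Montanari (2015) for hidden cliques. When $\gamma>2/3$, this cutoff leaves too few true pairs and must be lowered, which gives the second branch of $c(\gamma)$.

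### 2.1 The $\mathcal M$ Matching Scheme

Let $C_0$ be a large constant depending on $\kappa$, and put
$$\Lambda_0=C_0\log(2/\rho),\qquad \Lambda_{t+1}=\Lambda_t^2,\qquad k_t=\left\lceil n\,e^{-\Lambda_t/(64\kappa^2)}\right\rceil .$$
Let $T$ be the least $t$ with $\Lambda_t\ge\log^3n$. Fix five disjoint blocks $W\subset[n]$ of size $\lfloor n/5\rfloor$. In each block, fix disjoint layers $U_0,\dots,U_T$ with $|U_t|=\lfloor2^{-t-1}|W|\rfloor$. The same index sets are used in both graphs. For each block, perform the following steps.

1. Replace $U_0$ by $S$, and let $X_0$ be the identity matrix.
2. For $t=0,\dots,T-1$, form the candidate matrix $X_{t+1}$ on $U_{t+1}$. Its row $u$ marks the $k_t$ columns $v\in U_{t+1}$ with the largest scores $s_{X_t}(u,v)$, or all columns if there are fewer.
3. For each $u\in[n]\setminus W$, cast a vote for the $v\in[n]\setminus W$ that maximizes $s_{X_T}(u,v)$.

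The scheme $\mathcal M$ matches each $u$ to the column with the most votes. Ties are broken arbitrarily. The running time is $O(n^2(n+m))$.

### 2.2 The $\mathcal M_\theta$ Matching Scheme

Only the first round affects the constant in the threshold. For a constant $\theta>1$, the scheme $\mathcal M_\theta$ keeps the layer $U_0\subset W$ and replaces Step 1 by
$$(X_0)_{ij}=\mathbf 1\{\langle a_i,b_j\rangle\ge\theta\rho m\},\qquad i,j\in U_0. \tag{1}$$
The other steps are unchanged.

## 3 Consistency of $\mathcal M$ and $\mathcal M_\theta$

Both theorems in this section hold in the Gaussian and Erdős–Rényi models. All proofs are deferred to the Appendix.

**Theorem 5.** *Assume that*

*i. $n\rho^2\ge\log^{10}n$;*

*ii. $m\ge C_0\,\rho^{-2}\log(2/\rho)$.*

*Then $\mathcal M$ is consistent.*

**Theorem 6.** *Fix $\varepsilon>0$ and assume that*

*i. $\rho$ has exponent $\gamma\in[0,1)$;*

*ii. $m\ge(1+\varepsilon)m^*$.*

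*Then, after discarding surplus seeds, $\mathcal M_\theta$ is consistent for some $\theta=\theta(\gamma,\varepsilon)$ and runs in time $O(n^3)$.*

**Remark 7.** For $\gamma\le2/3$, the ratio of $m^*$ to the linear assignment requirement $4\rho^{-2}\log n$ tends to $\gamma/4$. The saving is therefore unbounded when $\rho=n^{-o(1)}$. For example, at $\rho=1/\log n$ the requirement falls from $4\log^3n$ to $2\log^2n\,\log\log n$.

## 4 The Threshold for Low-Degree Estimators

We now turn to the converse.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. In the Gaussian model, assume that*

*i. $\rho$ has exponent $\gamma\in[0,1)$ and $\rho\le1/\log n$;*

*ii. $m\le(1-\varepsilon)m^*$.*

*Then there is $\delta_0=\delta_0(\gamma,\varepsilon)>0$ such that $\mathrm{MMSE}_D\to1$ for $D\le\rho^{-\delta_0}$.*

The same class of estimators succeeds on the other side of the threshold.

**Theorem 9.** *Fix $\varepsilon>0$. In the Gaussian model, assume that*

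*i. $\rho$ has exponent $\gamma\in(0,1)$;*

*ii. $m\ge(1+\varepsilon)m^*$.*

*Then $\mathrm{MMSE}_D\to0$ for some constant $D=D(\gamma,\varepsilon)$.*

For $\gamma>0$, constant degree thus suffices above $m^*$, while degree $n^{\Omega(1)}$ fails below it. Degree of order $\log n$ is the usual proxy for polynomial time, and Theorem 8 exceeds it whenever $\rho\le(\log n)^{-2/\delta_0}$. The theorem is unconditional for the class in Definition 3. It is evidence, and not a proof, that all polynomial-time algorithms fail.

The difficulty in Theorem 8 is that the law of $\pi$ given $Y$ has no product structure. We weight this law by the absolute conditional mean of a polynomial, and show by induction that the weighted law gives little mass to any prescribed small set of pairs. Each step removes one pair by switching along a short cycle, in the manner of McKay (1981). The error made by the switch involves only polynomials of lower degree.

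## 5 Matching Without Seeds

Guessing the seeds, as in Mossel and Xu (2020) and Ding and Li (2022), turns a bound on their number into a bound on running time.

**Theorem 10.** *Consider the Gaussian model with $m=0$.*

*i. If $\rho$ is fixed, there is a consistent scheme with running time $n^{O(\rho^{-2}\log(2/\rho))}$.*

*ii. If $\rho$ has exponent $\gamma\in[0,1)$, then for each $\varepsilon>0$ there is a consistent scheme with running time $n^{(1+\varepsilon)m^*}$.*

In particular, the running time is quasi-polynomial when $\rho=1/\mathrm{polylog}(n)$, and it is $\exp(n^{\gamma+o(1)})$ when $\rho^2=n^{-\gamma}$.

## 6 Discussion and Future Work

The edges between nonseeds become useful to an efficient algorithm when the seeds yield a candidate matrix of large strength. This can happen well before the seeds identify a typical vertex. Past that point, a few rounds of shortlisting recover the whole correspondence. Before it, low-degree estimators recover a vanishing part.

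Several questions remain. Theorem 10 suggests that Theorem 8 should hold up to degree $\rho^{-2+o(1)}$, and our proof gives a smaller power. Our lower bound uses Gaussian identities, so the Erdős–Rényi case is open. Finally, in sparse graphs a typical vertex may be adjacent to no seed, and we expect a different threshold there.

## Appendix A. Proof Details

We begin with a standard moment bound.

**Proposition 11.** *Let $(\xi_i,\zeta_i)$ be finitely many independent pairs of centered $\kappa$-sub-Gaussian variables. For every matrix $X$ and every $p\ge2$,*
$$\big\|\xi^\top X\zeta-\mathbb E\,\xi^\top X\zeta\big\|_{L^p}\le Cp\|X\|_F,\qquad \big\|\,\|X\zeta\|\,\big\|_{L^p}\le C\sqrt p\,\|X\|_F .$$

*Proof.* The $L^p$ norm of $(X\zeta)_i$ is at most $C\sqrt p$ times the norm of row $i$. The triangle inequality in $L^{p/2}$ then gives the second bound.

For the first bound, the centered diagonal terms are independent and sub-exponential, so Bernstein's inequality applies. The off-diagonal part is four times the average, over uniformly random index sets $I$, of $\sum_{i\in I,i'\notin I}X_{ii'}\xi_i\zeta_{i'}$. For fixed $I$, condition on $(\zeta_{i'})_{i'\notin I}$, apply the sub-Gaussian moment bound in $\xi$, and then apply the second bound. ∎

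After padding $X$ with zeros, this applies to the forms $\alpha_u^\top X\beta_v$ below.

**Proposition 12.** *Suppose $n\rho^2\ge\log^{10}n$. Suppose that in each block $X_0$ depends only on entries with both endpoints in $S\cup U_0$, and that $\operatorname{str}(X_0)\ge\Lambda_0$ w.h.p. Then Steps 2 and 3 and the vote return $\pi$ w.h.p.*

*Proof.* Take $C_0$ large enough that $\Lambda_0\ge16$. Then $\Lambda_t\ge16^t$, so $16^T=O(\log^3n)$. The count $|U_t\cap\pi^{-1}(U_t)|$ is hypergeometric with mean $|U_t|^2/n$. By Chebyshev's inequality, w.h.p. it is at least $c\,4^{-t}n$ for every $t\le T$. Fix such a $\pi$.

*Independence within a round.* Condition on the entries of $A$ and $B$ with both endpoints in $S\cup U_0\cup\dots\cup U_t$. These determine $X=X_t$. Assume that $\operatorname{str}(X)\ge\Lambda_t$. Let $U=U_{t+1}$ if $t<T$, and $U=[n]\setminus W$ if $t=T$. Call $u$ *interior* if both $u$ and $\pi(u)$ lie in $U$, and let $N$ be the number of interior vertices.

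The pairs $(A_{ii'},B_{\pi(i)\pi(i')})$ remain independent under the conditioning. Those with an interior endpoint keep their original law, since neither coordinate has been revealed.

For $v\in U$, let $\Xi_v$ consist of $\beta_v$, together with $\alpha_{\pi^{-1}(v)}$ when $\pi^{-1}(v)$ is interior. The $\Xi_v$ are independent. Indeed, for interior $u$, the entry of $B$ paired with an entry of $\alpha_u$ has the endpoint $\pi(u)\in U$, whereas the only endpoint in $U$ of an entry of $\beta_v$ is $v$. Hence, for interior $u$ and $v\ne\pi(u)$,
$$\mathbb P\big(s_X(u,v)\ge s\big)\le e^{-s^2/(2\kappa^2)},\qquad s>0. \tag{2}$$
Also, $\alpha_u^\top X\beta_{\pi(u)}$ has mean $\rho H(X)\ge\sqrt{\Lambda_t}\,\|X\|_F$, and $\mathbb E\|X\beta_{\pi(u)}\|^2=\|X\|_F^2$.

*The rounds $t<T$.* Put $s_0=\sqrt{\Lambda_t}/4$. By Proposition 11 with $p=2$, the numerator of $s_X(u,\pi(u))$ is at least half its mean, except with probability $C/\Lambda_t\le1/4$. The denominator is at most $2\|X\|_F$, except with probability $1/4$. So each interior $u$ has $s_X(u,\pi(u))\ge s_0$ with probability at least $1/2$. By independence, at least $N/4$ of them do, except with probability $e^{-N/8}$.

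Let $R$ count the pairs $(u,v)$ with $u$ interior, $v\in U\setminus\{\pi(u)\}$ and $s_X(u,v)\ge s_0$. Put $q_t=e^{-\Lambda_t/(32\kappa^2)}$, so that $k_t=\lceil n\sqrt{q_t}\rceil$. By (2),
$$\mathbb ER\le Nnq_t\le Nk_t/16 .$$
The indicator of $(u,v)$ depends only on $\Xi_{\pi(u)}$ and $\Xi_v$, and it shares one of these with at most $4n$ indicators. Thus $\operatorname{Var}R\le4Nn^2q_t$, and $\mathbb P(R\ge Nk_t/8)\le1024/N$.

Outside these failure events, fewer than $N/8$ interior rows have $k_t$ or more false scores of at least $s_0$. Hence $H(X_{t+1})\ge N/8$. Since $\|X_{t+1}\|_F^2\le nk_t$,
$$\operatorname{str}(X_{t+1})\ge c\,16^{-t}\rho^2\,\frac{n}{k_t}\ge\frac{c\rho^2}{\Lambda_t}\min\left\{n,\ e^{\Lambda_t/(64\kappa^2)}\right\}\ge\Lambda_t^2 .$$
The last step uses $C_0\log(2/\rho)\le\Lambda_t<\log^3n$ and $n\rho^2\ge\log^{10}n$. The failure probabilities sum to $o(1)$, so $\operatorname{str}(X_T)\ge\log^3n$ w.h.p.

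*The last round.* Apply Proposition 11 with $p=3\log n$, Markov's inequality and a union bound. W.h.p., for every interior $u$, the numerator of $s_X(u,\pi(u))$ is at least $(\log^{3/2}n-C\log n)\|X\|_F$ and the denominator is at most $C\sqrt{\log n}\,\|X\|_F$. Every true score of an interior row is therefore at least $c\log n$. By (2), w.h.p. every false score of an interior row is at most $\kappa\sqrt{6\log n}$. So all interior vertices vote correctly.

For each $u$, at least three of the five blocks contain neither $u$ nor $\pi(u)$. Hence $\pi(u)$ wins the vote. ∎

*Proof of Theorem 5.* The identity matrix on $S$ has strength $m\rho^2\ge\Lambda_0$, so Proposition 12 applies. ∎

We next analyze the cutoff in (1). Let $P_1$ and $P_0$ be the probabilities that $\langle a_i,b_j\rangle\ge\theta\rho m$ when $j=\pi(i)$ and when $j\ne\pi(i)$, respectively. Write $x=\sqrt{2-\gamma}$ and $y=\sqrt{1-\gamma}$, so that $x^2-y^2=1$ and $x^2-2y^2=\gamma$.

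**Proposition 13.** *Let $\rho$ have exponent $\gamma$, let $\varepsilon>0$ be sufficiently small, and let $m=\lceil(1+\varepsilon)m^*\rceil$. There are constants $\theta>1$ and $\delta>0$ such that, for large $n$,*
$$\rho^2\min\{nP_1,\ P_1^2/P_0\}\ge\rho^{-\delta}.$$

*Proof.* The inner product is a sum of $m$ i.i.d., uniformly sub-exponential terms with variance $1+O(\rho)$. Their mean is $\rho$ for a true pair and $0$ for a false one. Since $\lambda\to\infty$ and $\lambda=o(m)$, Cramér's moderate deviation estimate gives
$$P_1=e^{-(\theta-1)^2\lambda/2+o(\lambda)},\qquad P_0=e^{-\theta^2\lambda/2+o(\lambda)} .$$

If $\gamma<2/3$, take $\theta=2$ and $\varepsilon$ so small that $\gamma(3+\varepsilon)/2<1$. Then
$$\rho^2P_1^2/P_0=e^{\varepsilon L+o(L)},\qquad \rho^2nP_1=ne^{-(3+\varepsilon)L/2+o(L)}\ge n^{c}.$$

If $\gamma\ge2/3$, then $\lambda/2=(1+\varepsilon+o(1))(x-y)^2\log n$. Choose $y'\in(0,y)$ so close to $y$ that $x':=y'+\sqrt{1+\varepsilon}\,(x-y)$ exceeds $x$, and take $\theta=x'/(x'-y')$. Then
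$$nP_1=n^{1-y'^2+o(1)},\qquad P_1^2/P_0=n^{x'^2-2y'^2+o(1)},$$
and both exponents exceed $\gamma$. ∎

*Proof of Theorem 6.* Discard seeds so that Proposition 13 applies. Then $m=o(n)$, which gives the running time. W.h.p. $|U_0\cap\pi^{-1}(U_0)|\ge cn$. Given $\pi$, the count $H=H(X_0)$ is binomial, and $nP_1\to\infty$. So $H\ge cnP_1$ w.h.p. By Markov's inequality, $X_0$ w.h.p. marks at most $\lambda n^2P_0$ false pairs. Therefore
$$\operatorname{str}(X_0)\ge\frac{\rho^2H^2}{H+\lambda n^2P_0}\ge\frac{c\,\rho^{-\delta}}{\lambda}\ge\Lambda_0$$
for large $n$, and Proposition 12 applies. ∎

We now prepare for Theorem 8, whose hypotheses are in force in Propositions 14–16. An estimator may ignore seeds, so we may take $m=\lfloor(1-\varepsilon)m^*\rfloor$. Then $\lambda=\Theta(L)$. Implied constants may depend on $\gamma$ and $\varepsilon$.

The law of $\pi$ given $Y$ is
$$\mu(\tau)\propto\prod_{e\in\tau}w_e,\qquad w_{ij}=\exp\left(\frac{\rho\langle a_i,b_j\rangle}{1-\rho^2}\right).$$
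Let $\hat a_i=a_i/\|a_i\|$ and $I=[\sqrt\lambda-1,\sqrt\lambda+1]$. Let $G$ be the set of pairs $(i,j)$ with $\langle\hat a_i,b_j\rangle\in I$, identified with its $0/1$ matrix. Put
$$q=\mathbb P(\mathcal N(0,1)\in I)=e^{-\lambda/2+O(\sqrt\lambda)},\qquad d=nq .$$
Since $\lambda\le2(1-\varepsilon)L$, we have $q\ge\rho^3$ and $d\ge n^{\varepsilon/2}$ for large $n$.

Let $\ell=2h+1$, where the constant $h$ is chosen below. A *switch* $Q$ at a pair $e=(u_0,v_0)$ consists of distinct rows $u_0,\dots,u_{2h}$ and distinct columns $v_0,\dots,v_{2h}$ such that all pairs in
$$Q^-=\{(u_t,v_t)\}_t,\qquad Q^+=\{(u_t,v_{t+1})\}_t\qquad(\text{indices mod }\ell),$$
except possibly $e$, belong to $G$. We also write $Q$ for $Q^-\cup Q^+$. If $Q^-\subset\tau$, then $(\tau\setminus Q^-)\cup Q^+$ is a permutation.

**Proposition 14.** *For a suitable constant $h$, w.h.p. $Y$ has the following properties. Every $r\in G$ has $w_r=e^{\lambda+O(\sqrt\lambda)}$. Moreover, there is a set $\mathcal G$ of permutations with $\mu(\mathcal G^c)\le e^{-d^{2/3}}$ such that, for every pair $e$:*

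*i. there are $O(d^{2\ell-1}/n)$ switches at $e$;*

*ii. for every permutation $\tau'$, there are $O(d^{\ell-1}/n)$ switches at $e$ with $Q^+\subset\tau'$;*

*iii. for every $\tau\in\mathcal G$ containing $e$, and every set of at most $\sqrt d$ forbidden rows other than that of $e$, there are $\Omega(d^\ell/n)$ switches at $e$ with $Q^-\subset\tau$ that use no forbidden row.*

*Proof.* Put $\chi=3\sqrt{\log n/m}$. Since $m\ge\rho^{-2}$ and $\log n\le1/\rho$, we have $\chi\le3\sqrt\rho$. Call a vector *typical* if its norm lies within $\chi\sqrt m$ of $\sqrt m$. By Gaussian and spherical concentration, w.h.p. all $a_i$ and $b_j$ are typical and $|\langle\hat a_i,\hat a_{i'}\rangle|\le\chi$ for all $i\ne i'$. This gives the claim about $w_r$.

We use two density comparisons.

(a) Fix $\pi$ and vectors $a_i$ with these properties. For $i\ne i'$, the variables $\langle\hat a_i,b_j\rangle$ and $\langle\hat a_{i'},b_j\rangle$ are jointly normal, with variances $1-\rho^2$ and correlation $O(\chi)$. The mean of $\langle\hat a_i,b_j\rangle$ is $\sqrt\lambda\,\mathbf 1\{j=\pi(i)\}+O(\chi\sqrt\lambda)$. Compare them with independent unit-variance normals whose means omit the error term. On $I$ and $I^2$, the marginal and joint densities differ by a factor $e^{O(\chi\lambda+\rho^2\lambda)}=1+O(\rho^{1/3})$.

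(b) For a fixed typical $b$ and a uniform unit vector $\hat a$, the density of $\langle\hat a,b\rangle$ is proportional to $(1-t^2/\|b\|^2)^{(m-3)/2}$. On $I$ it is $1+o(1)$ times the standard normal density.

*Degrees and spectrum.* Given $\pi$ and the $a_i$, the columns of $G$ are independent. Given $\pi$ and $b_j$, the entries $G_{ij}$ with $\pi(i)\ne j$ are independent. By (a), (b) and Chernoff's bound, w.h.p. all row and column sums of $G$ are at most $2d$.

Condition again on $\pi$ and the $a_i$. Let $g_j$ be column $j$ of $G$ with the entry in row $\pi^{-1}(j)$ set to zero, and let $\bar g_j=g_j-q\mathbf 1$. By (a), the matrix $\mathbb E\,\bar g_j\bar g_j^\top$ has diagonal entries $O(q)$ and off-diagonal entries $O(q^2\rho^{1/3})$. Hence
$$\Big\|\sum_j\mathbb E\,\bar g_j\bar g_j^\top\Big\|=O(d+d^2\rho^{1/3}).$$
For independent positive semidefinite $n\times n$ matrices of norm at most $R$, the norm of their sum is w.h.p. $O(\|\mathbb E\,\text{sum}\|+R\log n)$ (Tropp, 2012). Apply this to the matrices $\bar g_j\bar g_j^\top\mathbf 1\{\|g_j\|_1\le2d\}$, with $R=3d$. Restoring the zeroed entries changes the operator norm of $G$ by at most $1$. Thus w.h.p.
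$$\|G-q\mathbf 1\mathbf 1^\top\|=O\big(\sqrt{d\log n}+d\rho^{1/6}\big)\le\eta d,\qquad\eta:=\rho^{\varepsilon/7}. \tag{3}$$
Choose the constant $h$ so that $\eta^{h-1}\le\rho^2\le\sqrt q$.

*Upper bounds.* Let each $M_t$ be obtained from $G$ or $G^\top$ by permuting rows and columns. Let $z_0$ be a standard basis vector and $z_t=M_tz_{t-1}$. Then $\|z_t\|_1\le(2d)^t$ and $\|z_1\|\le\sqrt{2d}$. By (3),
$$\|z_{t+1}\|\le dn^{-1/2}\|z_t\|_1+\eta d\,\|z_t\|.$$
By induction, $\|z_t\|=O\big(d^tn^{-1/2}(1+\eta^{t-1}q^{-1/2})\big)$. Therefore
$$\|z_t\|=O(d^t/\sqrt n)\quad\text{for each fixed }t\ge h. \tag{4}$$
By Cauchy–Schwarz, every entry of a product of $t\ge2h$ such matrices is $O(d^t/n)$.

A switch at $e$ is a path of $2\ell-1$ edges of $G$ with prescribed ends, which proves i. In ii, the columns are determined by $v_{t+1}=\tau'(u_t)$. The rows $u_0$ and $u_{2h}$ are prescribed, and $G_{u_{t+1},\tau'(u_t)}=1$ for $0\le t<2h$. The count is at most an entry of a product of $2h=\ell-1$ such matrices, which proves ii.

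*Lower bound.* For a permutation $\tau$, put $M_{uu'}=G_{u,\tau(u')}$ and
$$J_t=\{u:\ u\equiv t\ (\mathrm{mod}\ 2h),\ M_{uu}=1\},\qquad 1\le t\le 2h .$$
Let $\mathcal G$ be the set of $\tau$ for which $\sum_{u'\in J_t}M_{uu'}$ and $\sum_{u'\in J_t}M_{u'u}$ are at least $d/(8h)$ for all $u$ and $t$.

Take $\tau=\pi$, and condition on $\pi$, on $a_u$ and on a typical $b_{\pi(u)}$. The pairs $(a_{u'},b_{\pi(u')})$ with $u'\ne u$ are i.i.d. With probability $1-o(1)$, the vector $a_{u'}$ is typical and $|\langle\hat a_u,\hat a_{u'}\rangle|\le\chi$. Since $\mathbb P(|\mathcal N(0,1)|\le1)>0.68$, the comparison in (a) gives
$$\mathbb P(M_{u'u'}=M_{uu'}=1)\ge q/2 .$$
The direction $\hat a_{u'}$ is independent of $\langle\hat a_{u'},b_{\pi(u')}\rangle$, so (b) likewise gives $\mathbb P(M_{u'u'}=M_{u'u}=1)\ge q/2$. Chernoff's bound and a union bound yield
$$\mathbb P(\pi\notin\mathcal G,\ \text{all }b_j\text{ typical})\le e^{-cd}.$$
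Typicality is determined by $Y$. By Markov's inequality, $\mu(\mathcal G^c)\le e^{-d^{2/3}}$ w.h.p.

Now let $\tau\in\mathcal G$ contain $e$, and delete $u_0$ and the forbidden rows from each $J_t$. The sums defining $\mathcal G$ remain at least $d/(9h)$. Each closed $M$-walk $u_0,u_1,\dots,u_{2h},u_0$ with $u_t\in J_t$ gives a switch of the required kind, with $v_t=\tau(u_t)$. Its rows are distinct because the $J_t$ are disjoint.

Let $z$ count the initial segments $u_0,\dots,u_h$ by their last vertex. Let $z'$ count the final segments $u_{h+1},\dots,u_{2h},u_0$ by their first vertex. Both vectors have $\ell_1$ norm at least $(d/(9h))^h$. Both are dominated entrywise by vectors satisfying (4) with $t=h$. By (3), the number of walks is
$$z^\top Mz'\ge q\|z\|_1\|z'\|_1-\eta d\,\|z\|\|z'\|\ge(c-C\eta)\,d^{\ell}/n ,$$
which proves iii. ∎

For a pair $e$ and a set of pairs $\sigma$, define
$$p_e=\min\left\{1,\ \frac{1+w_ee^{-\lambda/2}}{n}\right\},\qquad p^\sigma=\prod_{e\in\sigma}p_e,\qquad V=\sum_{e\in[n]^2}p_e^2 .$$
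The next proposition is where the exact value of $m^*$ enters the lower bound.

**Proposition 15.** *There is a constant $\delta\in(0,\varepsilon/2]$ such that $\rho^2V\le\rho^{2\delta}$ w.h.p.*

*Proof.* Let $t_e=w_ee^{-\lambda/2}/n$. Then $p_e^2\le2n^{-2}+2t_e^{\,s}$ for every $s\in[0,2]$.

Given $\pi$ and a typical $a_i$, the variable $\log w_{ij}$ is normal with variance $\lambda+o(1)$. Its mean is $\lambda+o(1)$ if $j=\pi(i)$, and $0$ otherwise. Fix $\vartheta\in[1,2]$. Use $s=\vartheta$ for false pairs and $s=\vartheta-1$ for true pairs. This gives
$$\mathbb E\big[V\,\mathbf 1\{\text{all }a_i\text{ typical}\}\big]\le2+O\big(n^{2-\vartheta}e^{\vartheta(\vartheta-1)\lambda/2}\big).$$

If $\gamma\le2/3$, take $\vartheta=2$. The bound is then $O(\rho^{-2(1-\varepsilon)})$.

If $\gamma>2/3$, take $\vartheta=x/(x-y)=2-\gamma+xy$, which lies in $[1,2]$ because $x\ge2y$. Here $\lambda/2=(1-\varepsilon+o(1))(x-y)^2\log n$, so the bound is $2+n^{\gamma-\varepsilon xy+o(1)}$.

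In both cases the bound is at most $\rho^{-2+3\delta}$ for small $\delta$. Markov's inequality completes the proof. ∎

Fix $Y$ satisfying Propositions 14 and 15, and put
$$D=\lfloor\rho^{-\delta/2}\rfloor,\qquad K=e^{\lambda^{3/4}}=\rho^{-o(1)} .$$
Note that $1+\ell D\le\sqrt d$ for large $n$. For a polynomial $f$ in $Z$, let $\mathbb E_\tau f$ be its expectation given $\pi=\tau$, and define
$$\|f\|_\mu^2=\sum_\tau\mu(\tau)\,\mathbb E_\tau f^2,\qquad \Phi(\sigma,f)=\sum_{\tau\supset\sigma}\mu(\tau)\,|\mathbb E_\tau f| .$$

**Proposition 16.** *For large $n$ the following holds. If $f$ has degree at most $g$ and $|\sigma|+\ell g\le1+\ell D$, then*
$$\Phi(\sigma,f)\le K^{|\sigma|}\,p^\sigma\,\|f\|_\mu .$$

*Proof.* We first record two Gaussian facts. For pairs $r=(i,j)$ and $r'=(i',j')$, let $\partial_{r,r'}=\partial_{A_{ii'}}\partial_{B_{jj'}}$, read as $0$ if $i=i'$ or $j=j'$. Let $\Delta_\tau$ be the sum of $\partial_{r,r'}$ over the two-element subsets $\{r,r'\}$ of $\tau$.

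Under $\mathcal N(0,\Sigma)$, the mean of a polynomial $f$ is the value at $0$ of $\exp(\frac12\nabla^\top\Sigma\nabla)f$. Operators with constant coefficients commute, so
$$\mathbb E_\tau f=\sum_{s\ge0}\frac{\rho^s}{s!}\,\mathbb E_{\tau'}\big[(\Delta_\tau-\Delta_{\tau'})^sf\big]. \tag{5}$$

The Hermite expansion gives $\mathbb E\langle\nabla f,\Sigma\nabla f\rangle\le D\,\mathbb Ef^2$ when $\deg f\le D$. Our covariance matrices satisfy $\Sigma\succeq(1-\rho)\mathrm{Id}\succeq\frac12\mathrm{Id}$. Applying the inequality twice and averaging over $\mu$, we obtain, for each fixed $r$,
$$\sum_{r'}\|\partial_{r,r'}f\|_\mu^2\le4D^2\|f\|_\mu^2 . \tag{6}$$

We induct on $g$, and for fixed $g$ on $|\sigma|$. The case $\sigma=\emptyset$ is Cauchy–Schwarz. If $\sigma$ lies in no permutation, then $\Phi(\sigma,f)=0$. Otherwise pick $e\in\sigma$ and put $\sigma_0=\sigma\setminus\{e\}$. If $p_e=1$, the claim follows from $\Phi(\sigma,f)\le\Phi(\sigma_0,f)$. So assume that $p_e<1$, in which case $w_ee^{-\lambda/2}\le np_e$.

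By Cauchy–Schwarz, the permutations outside $\mathcal G$ contribute at most
$$e^{-d^{2/3}/2}\|f\|_\mu\le n^{-|\sigma|}\|f\|_\mu\le p^\sigma\|f\|_\mu . \tag{7}$$

For $\tau\in\mathcal G$ containing $\sigma$, average over the $\Omega(d^\ell/n)$ switches at $e$ that have $Q^-\subset\tau$ and avoid the rows of $\sigma_0$. The switched permutation $\tau'$ contains the disjoint union $\sigma_0\cup Q^+$, and
$$\mu(\tau)/\mu(\tau')=w_e\,e^{-\lambda+O(\sqrt\lambda)}\le p_e\,d\,e^{O(\sqrt\lambda)} .$$
Since $(Q,\tau')$ determines $\tau$, the permutations in $\mathcal G$ contribute at most
$$\frac{p_e\,n\,e^{O(\sqrt\lambda)}}{d^{\ell-1}}\ \sum_Q\ \sum_{\tau'\supset\sigma_0\cup Q^+}\mu(\tau')\,|\mathbb E_\tau f|. \tag{8}$$
Here $Q$ ranges over the switches at $e$ that avoid the rows of $\sigma_0$, and $\tau=(\tau'\setminus Q^+)\cup Q^-$. Expand $\mathbb E_\tau f$ by (5).

*The term $s=0$.* Sum over $Q$ first, using Proposition 14(ii). By the induction hypothesis, this term contributes at most
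$$p_e\,e^{O(\sqrt\lambda)}\,\Phi(\sigma_0,f)\le e^{O(\sqrt\lambda)}K^{|\sigma|-1}p^\sigma\|f\|_\mu . \tag{9}$$

*The terms $1\le s\le g/2$.* Fix $Q$. The operator $\Delta_\tau-\Delta_{\tau'}$ is a sum of distinct terms $\pm\partial_{r,r'}$ with $r\in Q$ and $r'\in\tau'\cup Q$. Therefore
$$\sum_{\tau'\supset\sigma_0\cup Q^+}\mu(\tau')\,\big|\mathbb E_{\tau'}(\Delta_\tau-\Delta_{\tau'})^sf\big|\le\sum_{r_1,\dots,r_s\in Q}\ \sum_{r'_1,\dots,r'_s\in[n]^2}\Phi\big(\sigma',\ \partial_{r_s,r'_s}\cdots\partial_{r_1,r'_1}f\big), \tag{10}$$
where $\sigma'=\sigma_0\cup Q^+\cup(\{r'_1,\dots,r'_s\}\setminus Q)$.

The degree has dropped by $2s$, and $|\sigma'|\le|\sigma|-1+\ell+s$. So the induction hypothesis applies to each term. Its prefactor is
$$K^{|\sigma'|}p^{\sigma'}=K^{|\sigma_0|+\ell}\,p^{\sigma_0}\,p^{Q^+}\prod_{t=1}^s\omega_t ,$$
where $\omega_t=1$ if $r'_t\in\sigma_0\cup Q\cup\{r'_1,\dots,r'_{t-1}\}$, and $\omega_t=Kp_{r'_t}$ otherwise. Whatever the earlier indices are,
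$$\sum_{r'_t}\omega_t^2\le K^2V+4\ell D .$$
Sum over $(r_s,r'_s)$, then over $(r_{s-1},r'_{s-1})$, and so on, using Cauchy–Schwarz and (6) at each stage. This shows that $\rho^s$ times (10) is at most
$$K^{|\sigma_0|+\ell}\,p^{\sigma_0}\,p^{Q^+}\,\nu^s\,\|f\|_\mu,\qquad \nu:=4\ell D\rho\sqrt{K^2V+4\ell D}\le\rho^{\delta/3}.$$
The bound on $\nu$ follows from Proposition 15.

Every $r\in G$ has $p_r\le e^{O(\sqrt\lambda)}/d$. Proposition 14(i) therefore gives $\sum_Qp^{Q^+}\le e^{O(\sqrt\lambda)}d^{\ell-1}/n$. The terms with $s\ge1$ thus contribute to (8) at most
$$e^{O(\sqrt\lambda)}K^\ell\rho^{\delta/3}\cdot K^{|\sigma|-1}p^\sigma\|f\|_\mu . \tag{11}$$

Adding (7), (9) and (11), and using $K^\ell\rho^{\delta/3}\to0$, we obtain
$$\Phi(\sigma,f)\le e^{O(\sqrt\lambda)}K^{|\sigma|-1}p^\sigma\|f\|_\mu .$$
The implied constant does not depend on $\sigma$ or $f$. For large $n$ we have $e^{O(\sqrt\lambda)}\le K$, which closes the induction. ∎

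*Proof of Theorem 8.* Take $\delta_0=\delta/2$, and let $F$ be a degree-$D$ estimator. For $Y$ as above, Proposition 16 with $\sigma=\{e\}$ gives $\mathbb E[F_e\Pi_e\mid Y]\le Kp_e\|F_e\|_\mu$. Hence
$$\mathbb E\big[\|F-\Pi\|_F^2\,\big|\,Y\big]\ge n+\sum_e\big(\|F_e\|_\mu^2-2Kp_e\|F_e\|_\mu\big)\ge n-K^2V\ge n-\rho^{-2}.$$
Such $Y$ have probability $1-o(1)$, and this set of $Y$ does not depend on $F$. Since $\gamma<1$, we have $\rho^{-2}=o(n)$, and the theorem follows. ∎

*Proof of Theorem 9.* Discard seeds so that Proposition 13 applies. Let $U_0$ be a fixed set of $n_0=\lfloor n/\log n\rfloor$ indices, and define $X=X_0$ on $U_0$ by (1). This matrix depends only on $Y$. Put
$$\bar H=\mathbb EH(X)=P_1n_0^2/n,\qquad \bar R=(\bar H+n^2P_0)\log n .$$
By Markov's inequality, $\|X\|_F^2\le\bar R$ w.h.p. By Proposition 13 and $\gamma>0$, we have $\rho^2\bar H^2/\bar R\ge n^{\delta'}$ for some $\delta'>0$. The $k$th factorial moment of $H(X)$ is at most $\bar H^k$, and $\bar H\to\infty$. So $H(X)/\bar H\to1$ in every $L^p$.

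For $u,v\in[n]\setminus U_0$, define the quadratic polynomial
$$f_{uv}=\mathbf 1\{\|X\|_F^2\le\bar R\}\ \frac{\alpha_u^\top X\beta_v}{\rho\bar H}.$$
Given $(Y,\pi)$, the numerator has mean $\rho H(X)$ if $v=\pi(u)$. Otherwise at most one coordinate of $\alpha_u$ is correlated with a coordinate of $\beta_v$, and the mean lies in $[0,\|X\|_F]$. By Proposition 11, for each fixed $p$, false pairs have $\|f_{uv}\|_{L^p}=O(n^{-\delta'/2})$, while $f_{uv}\to1$ in $L^p$ for true pairs.

Fix an integer $k>1/\delta'$. Let $F_{uv}=f_{uv}^k$ for $u,v\notin U_0$, and $F_{uv}=0$ otherwise. False pairs contribute $O(n^{2-k\delta'})=o(n)$ to $\mathbb E\|F-\Pi\|_F^2$. True pairs contribute at most $2n_0+o(n)=o(n)$. So $D=2k$ suffices. ∎

*Proof of Theorem 10.* Take $m=\lceil C_0\rho^{-2}\log(2/\rho)\rceil$ in case i, and $m=\lceil(1+\varepsilon/2)m^*\rceil$ in case ii. In both cases $m=o(n)$. Fix $m$ vertices of the first graph. For each of the at most $n^m$ choices of their images, run $\mathcal M$ in case i and $\mathcal M_\theta$ in case ii.

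The correct choice gives an $(n-m,m,\rho)$ seeded correlated pair. By Theorem 5 or 6, $\pi$ is w.h.p. among the outputs. Return the output that maximizes $\sum_{i<i'}A_{ii'}B_{\tau(i)\tau(i')}$. By the result quoted in Section 1.1, this is $\pi$ w.h.p. The running time is $n^{m+O(1)}$. ∎
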